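# Isogeometric multi-patch central fluxes for Maxwell's equations: an arithmetic criterion for spurious modes on two uniform meshes

Claude

*Autonomous unpublished manuscript*

## Abstract

Kapidani, Loli, Sangalli, Tani and Vázquez recently gave two energy-conserving multi-patch discretizations of the three-dimensional Maxwell equations, built on a primal spline complex of degree $p$ and a dual complex of degree $p-1$. One is continuous. The other couples the patches by central fluxes, with no penalty. We ask whether they are free of spurious modes on curved, geometrically conforming multi-patch Lipschitz domains. For fixed $p\ge2$ and matching quasi-uniform meshes we prove that both are.

We then let each patch carry either $n$ or $m$ uniform subdivisions, with $m<n$ comparable, maximal smoothness and fixed $p\ge3$. Let $r=n/\gcd(n,m)$, and let $q$ be the least positive integer with $qm\equiv\pm\gcd(n,m)\pmod n$. The central flux scheme is spectrally correct if and only if $q\,r^{2p+1/2}/n\to0$. With a jump penalty the exact condition becomes $q^{1/2}r^{p-1/2}/n\to0$.

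## 1 Introduction

Consider the source-free Maxwell system in a bounded domain $\Omega\subset\mathbb R^3$ with perfectly conducting walls. With the electric and magnetic fields seen as 1-forms, it reads
$$\partial_t\star_\epsilon\mathrm E=\mathrm d\mathrm H,\qquad \partial_t\star_\mu\mathrm H=-\mathrm d\mathrm E. \tag{1.1}$$
Its solutions are superpositions of static fields and of oscillations at a discrete set of frequencies. A discretization that conserves energy damps none of its own oscillations, so any spurious frequency persists for all times.

Spline de Rham complexes were analyzed in [2]. Lowering the degree by one gives a dual complex, an idea of Hiemstra developed in [3, 4]. In [5], system (1.1) is discretized on one patch with $\mathrm E$ in the primal complex and $\mathrm H$ in the dual one. The paper [1] gives a continuous and a discontinuous Galerkin extension to multi-patch domains and constructs preconditioners for their mass matrices. The discontinuous version is attractive because its mass matrices decouple by patches, and because it makes sense on non-matching meshes. The spectra of the two schemes are not studied in [1]. There is numerical evidence of spectral correctness on one patch [4]. A contribution to [6] reports computed multi-patch spectra, with spurious eigenvalues for a modified dual complex that we do not consider.

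For standard discontinuous Galerkin methods, unpenalized central fluxes are known to produce spurious Maxwell modes [7]. Penalized methods are spectrally correct on matching meshes and on meshes with suitably restricted hanging nodes, and they can fail on general non-matching meshes [8, 9, 10]. For splines, the broken-FEEC approach [11] uses conforming projections instead of fluxes. Recent constructions of its commuting projections cover matching and nested interfaces in two dimensions [12]. We know of no necessary and sufficient condition for spectral correctness on non-nested meshes.

In this paper we prove that both formulations of [1] are spectrally correct on matching quasi-uniform meshes (Theorem 1). We then find the exact condition for the discontinuous formulation when $p\ge3$ and the patches carry two comparable uniform meshes with maximal smoothness (Theorems 2 and 3). The condition involves a modular inverse. Two mesh sequences with the same $n$, the same $\gcd(n,m)$ and $m/n\to1$ can behave in opposite ways.

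The first result holds because the higher degree of the primal space turns the central flux into a penalty. John, Neilan and Smears [13] used this principle for scalar problems. Here it rests on the pairing of degrees $p$ and $p-2$ from [14, 3]. On non-matching meshes the flux sees only two projections of the jump, and we show that the loss is governed by the square of the angle between two univariate spline spaces.

Section 2 recalls the spaces and the formulations. Sections 3 and 4 treat matching and non-matching meshes. Section 5 contains examples, and Section 6 concludes.

## 2 Spline differential forms and formulations

### 2.1 Multi-patch spaces

The following two assumptions hold throughout.

**Assumption 1.** $\Omega$ is a bounded connected Lipschitz domain, and $\overline\Omega$ is a finite union of patches $\overline\Omega_s=\mathbf F_s([0,1]^3)$. Each $\mathbf F_s$ is bi-Lipschitz, orientation preserving and in $W^{2,\infty}$. Two distinct closed patches are disjoint or meet in a common vertex, edge or face, where their parametrizations agree up to a symmetry of the cube. The coefficients $\epsilon,\mu\in L^\infty(\Omega)$ are uniformly positive.

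**Assumption 2.** The degree $p\ge2$ is fixed. Every knot vector $\Xi$ is $p$-open, has interior multiplicities at most $p-1$, and has non-empty spans of length between $h$ and $\gamma h$, with $\gamma$ fixed.

A *cell* is a closed vertex, edge, face or patch. An *interface* is a face of two patches, and $\Sigma$ is the union of the interfaces. Each point of $\overline\Omega$ has small neighborhoods whose intersection with $\Omega$ is bi-Lipschitz equivalent to a convex open set. Removing the edges does not disconnect such a set. This gives the *chain property*: any two patches containing a cell are joined by a chain of patches in which consecutive ones share an interface containing that cell.

On each patch, the primal and dual complexes are the push-forwards of the threefold tensor products of
$$S_p(\Xi)\to S_{p-1}(\Xi')\qquad\text{and}\qquad S_{p-1}(\Xi')\to S_{p-2}(\Xi''),$$
where each prime removes the first and the last knot. Thus the coefficient of $\mathrm dx$ has degrees $(p-1,p,p)$ in a primal 1-form and $(p-2,p-1,p-1)$ in a dual one. Let $Y_h^k$ and $\widetilde Y_h^k$ be the spaces of patchwise primal and dual $k$-forms, with no continuity or boundary conditions. Set
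$$X^1_{h,0}=Y^1_h\cap H_0\Lambda^1(\Omega),\qquad \widetilde X^k_h=\widetilde Y^k_h\cap H\Lambda^k(\Omega).$$

We identify forms with their pullbacks, which changes $L^2$ and $H^1$ norms by bounded factors. We write $\|\cdot\|$ for $L^2$ norms, $\|\cdot\|_t$ for $H^t$ norms, and $\mathrm d_h$ for the patchwise derivative. The constants hidden in $\lesssim$ and $\simeq$ depend only on the geometry, $\epsilon$, $\mu$, $p$ and $\gamma$.

### 2.2 Continuous and discontinuous Galerkin formulations

Label the two sides of each interface $\Gamma$ by $\pm$, and orient $\Gamma$ as part of the boundary of the $+$ side. For tangential traces put $[\omega]=\omega^+-\omega^-$ and $\{\omega\}=(\omega^++\omega^-)/2$. Define
$$b(\mathrm H,\eta)=\int_\Omega\mathrm d_h\mathrm H\wedge\eta-\int_\Sigma[\mathrm H]\wedge\{\eta\}.$$
By Stokes' theorem,
$$b(\mathrm H,\eta)=\int_\Omega\mathrm H\wedge\mathrm d\eta\qquad\text{if }\eta\in H_0\Lambda^1(\Omega)\text{ is patchwise }H^1. \tag{2.1}$$
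Both formulations of [1] take the form
$$(\partial_t\mathrm E,\eta)_\epsilon=b(\mathrm H,\eta),\qquad(\partial_t\mathrm H,\xi)_\mu=-b(\xi,\mathrm E), \tag{2.2}$$
where we take the sign in the second equation from Faraday's law.

- In the *continuous* formulation, $\mathrm E,\eta\in X^1_{h,0}$ and $\mathrm H,\xi\in\widetilde X^1_h$.
- In the *discontinuous* formulation, $\mathrm E,\eta\in Y^1_h$ and $\mathrm H,\xi\in\widetilde Y^1_h$. This corresponds to central fluxes on $\Sigma$ and to the perfect conductor fluxes $\mathrm E^*=0$, $\mathrm H^*=\mathrm H$ on $\partial\Omega$.

In either case, define $C_h$ from the magnetic to the electric space by $(C_h\mathrm H,\eta)_\epsilon=b(\mathrm H,\eta)$. Set $N_h=\ker C_h$ and $\|\mathrm H\|_h=\|\mathrm H\|+\|C_h\mathrm H\|$. The squared frequencies of (2.2) are the positive eigenvalues $\lambda_{1,h}\le\lambda_{2,h}\le\cdots$ of
$$(C_h\mathrm H,C_h\xi)_\epsilon=\lambda(\mathrm H,\xi)_\mu\qquad\text{for all }\xi. \tag{2.3}$$

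Likewise, define $C$ on $H\Lambda^1(\Omega)$ by $(C\mathrm H,\eta)_\epsilon=\int_\Omega\mathrm d\mathrm H\wedge\eta$. Its kernel $N$ consists of the closed 1-forms. On $N^\perp$, the operator $C^*C$ has compact resolvent [15], and its eigenvalues are the Maxwell eigenvalues $0<\lambda_1\le\lambda_2\le\cdots\to\infty$. All eigenvalues are repeated according to multiplicity.

**Definition 1.** A formulation is *spectrally correct* along a sequence of meshes with $h\to0$ if $\lambda_{j,h}\to\lambda_j$ for every $j$.

### 2.3 Projections

Let $P$ be the $L^2$-orthogonal projection onto continuous tensor-product splines on a quasi-uniform mesh of size $h$ of the unit interval or cube. We use the standard estimate
$$\|v-Pv\|+h\|\nabla Pv\|+h^{1/2}\|v-Pv\|_{\partial}\lesssim h\|\nabla v\|, \tag{2.4}$$
where $\|\cdot\|_\partial$ is the $L^2$ norm on the boundary. For splines we also use the discrete trace inequality $\|v\|_\partial\lesssim h^{-1/2}\|v\|$.

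In one variable, let $\pi_0$ be the orthogonal projection onto $S_{p-1}(\Xi')$. Put $\pi_1w=(\pi_0W)'$, where $W$ is any primitive of $w$. By (2.4), $\pi_1$ is an $L^2$-bounded projection onto $S_{p-2}(\Xi'')$.

If $w$ is orthogonal to $S_p(\Xi)\cap H^1_0$, then $W$ is orthogonal to the mean-free functions of $S_{p-1}(\Xi')$. Hence $\pi_0W$ is constant and $\pi_1w=0$. Therefore
$$\operatorname{range}\pi_1^*\subset S_p(\Xi)\cap H^1_0(0,1). \tag{2.5}$$

Tensor products of $\pi_0$ and $\pi_1$ give $L^2$-bounded patchwise projections $\Pi$ onto $\widetilde Y^k_h$ that commute with $\mathrm d_h$. On an interface, the same construction in two variables gives projections $\Pi^\pm$ onto the dual trace spaces of the two sides.

## 3 Matching meshes

The first three results of this section do not require the meshes to match. They hold for both formulations, and $\mathrm H$ denotes an element of the magnetic space.

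**Lemma 1.** On every interface $\Gamma$,
$$\|\mathrm d_h\mathrm H\|+h^{-1/2}\|\Pi^\pm[\mathrm H]\|_\Gamma\lesssim\|C_h\mathrm H\|.$$

*Proof.* Let $D$ be the coefficient of $\mathrm dy\wedge\mathrm dz$ in $\mathrm d\mathrm H$ on one patch. Take $\eta=((\pi_0\otimes\pi_1\otimes\pi_1)^*D)\,\mathrm dx$ on that patch and zero elsewhere. By (2.5), $\eta$ is a primal form with zero trace on all faces, so it is admissible in both formulations. We have $b(\mathrm H,\eta)=\|D\|^2$ and $\|\eta\|\lesssim\|D\|$. Hence $\|D\|\lesssim\|C_h\mathrm H\|$, and the other components are treated in the same way.

Jumps occur only in the discontinuous formulation. Let $\Gamma=\{x=0\}$ in the patch on the side under consideration. Let $j$ be the coefficient of $\mathrm dy$ in the corresponding projection of $[\mathrm H]$. With $B$ the first B-spline of degree $p$, take
$$\eta=B(x)\,((\pi_1\otimes\pi_0)^*j)(y,z)\,\mathrm dz$$
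on that patch and zero elsewhere. By (2.5), its trace vanishes on all faces other than $\Gamma$. Moreover $\|\eta\|\lesssim h^{1/2}\|j\|_\Gamma$, and
$$\tfrac12\|j\|_\Gamma^2=\Big|\int_\Gamma[\mathrm H]\wedge\{\eta\}\Big|\lesssim(\|C_h\mathrm H\|+\|\mathrm d_h\mathrm H\|)\,\|\eta\|.$$
The coefficient of $\mathrm dz$ is treated symmetrically. ∎

**Lemma 2.** There are a 1-form $\mathrm Z$ with coefficients in $H^1(\Omega)$ and a function $u\in\widetilde Y^0_h$ such that $\|\mathrm Z\|_1\lesssim\|\mathrm H\|_h$ and
$$\|\mathrm H-\mathrm Z-\mathrm d_hu\|+h^{-1/2}\|[u]\|_\Sigma\lesssim\delta:=h\|\mathrm H\|_h+h^{1/2}\|[\mathrm H]\|_\Sigma.$$

*Proof.* We first split the distributional derivative as $\mathrm d\mathrm H=f_0+f_1$, with $\|f_0\|\lesssim\|C_h\mathrm H\|$ and $\|f_1\|_{-1}\lesssim\delta$. In the continuous formulation, take $f_1=0$ and use Lemma 1.

In the discontinuous formulation, let $\psi$ have coefficients in $H^1_0(\Omega)$, and let $P\psi$ be its componentwise projection onto $Y_h^1$. By (2.1),
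$$\int_\Omega\mathrm H\wedge\mathrm d\psi=(C_h\mathrm H,P\psi)_\epsilon+b(\mathrm H,\psi-P\psi).$$
The two terms define $f_0$ and $f_1$. Their bounds follow from (2.4) and Lemma 1.

By Costabel and McIntosh [16, Theorem 4.6], on a bounded Lipschitz domain there are linear operators $R_1,R_2,K$, bounded from $H^t$ to $H^{t+1}$ for every real $t$, such that $I=\mathrm dR_1+R_2\mathrm d+K$ on 1-forms. Put
$$\varphi=R_1\mathrm H,\qquad\mathrm Z=R_2f_0+K\mathrm H,\qquad\mathrm Z_1=R_2f_1.$$
Then $\mathrm H=\mathrm d\varphi+\mathrm Z+\mathrm Z_1$, with $\varphi\in H^1(\Omega)$, $\|\mathrm Z\|_1\lesssim\|\mathrm H\|_h$ and $\|\mathrm Z_1\|\lesssim\delta$.

Let $u=\Pi\varphi$. Since $\Pi\mathrm H=\mathrm H$,
$$\|\mathrm d_h(\varphi-u)\|=\|(I-\Pi)(\mathrm Z+\mathrm Z_1)\|\lesssim h\|\mathrm Z\|_1+\|\mathrm Z_1\|\lesssim\delta.$$
This bounds $\mathrm H-\mathrm Z-\mathrm d_hu=\mathrm Z_1+\mathrm d_h(\varphi-u)$. Finally, $[u]=[u-\varphi]$ and $\Pi(u-\varphi)=0$, so (2.4) gives $\|[u]\|_\Sigma\lesssim h^{1/2}\delta$. ∎

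The next result is a discrete compactness argument of the usual kind; compare [8].

**Proposition 1.** Suppose that along a sequence of meshes:

1. each mesh refines a matching mesh whose size tends to zero;
2. $N_h=N\cap\widetilde Y^1_h$;
3. there are $\kappa_h\to0$ such that every $\mathrm H$ admits $\mathrm Z$ and $v\in\widetilde X^0_h$ with
$$\|\mathrm Z\|_1\lesssim\|\mathrm H\|_h,\qquad\|\mathrm H-\mathrm Z-\mathrm dv\|\lesssim\kappa_h\|\mathrm H\|_h.$$

Then the formulation is spectrally correct. Moreover, every sequence of normalized eigenfields for $\lambda_{j,h}$ has a subsequence converging in $L^2$ to an eigenfield for $\lambda_j$.

*Proof.* **Approximation.** On the matching meshes consider Schoenberg's operator $w\mapsto\sum_iw(\xi_i)B_i$, where the $\xi_i$ are the Greville points. Its companion for derivatives uses the means of $w$ over $[\xi_i,\xi_{i+1}]$ as coefficients. Their tensor products commute with $\mathrm d$ and with traces, and they converge uniformly on continuous forms. By density of smooth forms, $\widetilde X^0_h$, $\widetilde X^1_h$ and $X^1_{h,0}$ approximate every element of $H^1$, $H\Lambda^1$ and $H_0\Lambda^1$, respectively.

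For $\xi_h\in\widetilde X^1_h$, the form $C_h\xi_h$ is the $\epsilon$-orthogonal projection of $C\xi_h$ onto the electric space. Thus $\xi_h\to\xi$ in $H\Lambda^1$ implies $C_h\xi_h\to C\xi$.

**Kernels.** Let $\mathrm G\in N$, and write $\mathrm G=\mathrm d_h\varphi$ with $\varphi$ patchwise $H^1$. Since $\mathrm G$ has an $H^1$ potential near each point of $\overline\Omega$, the jump $[\varphi]$ is constant on each interface. Near a vertex $a$, the function $\varphi|_{\Omega_s}$ differs from a fixed local potential by a constant $c_{s,a}$. Let $\ell$ be trilinear on each patch with vertex values $c_{s,a}$.

Then $[\ell]=[\varphi]$ at the four vertices of each interface, and so on the whole interface. Hence $\varphi-\ell\in H^1(\Omega)$ and $\mathrm d_h\ell=\mathrm G-\mathrm d(\varphi-\ell)\in N_h$. Approximating $\varphi-\ell$ from $\widetilde X^0_h$ gives $\operatorname{dist}(\mathrm G,N_h)\to0$. Since $N_h\subset N$, the $\mu$-orthogonal projections $Q_h$ onto $N_h$ converge strongly to the projection $Q$ onto $N$.

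**Compactness.** Let $\mathrm H_h\perp N_h$ with $\|\mathrm H_h\|_h$ bounded. By hypothesis 3,
$$\mathrm H_h=(I-Q_h)(\mathrm H_h-\mathrm dv_h)=(I-Q_h)\mathrm Z_h+o(1).$$
By Rellich's theorem, a subsequence converges in $L^2$ to some $\mathrm H\perp N$. Passing to the limit in (2.1), with test forms in $X^1_{h,0}$, shows that $\mathrm H\in H\Lambda^1$ and $C_h\mathrm H_h\rightharpoonup C\mathrm H$.

**Eigenvalues.** Approximate the first $j$ Maxwell eigenfields from $\widetilde X^1_h$ and apply $I-Q_h$. The min–max principle gives $\limsup\lambda_{j,h}\le\lambda_j$.

By compactness, any subsequence has a further subsequence along which the first $j$ discrete eigenpairs converge. The limit fields are orthonormal and lie in $N^\perp$. Passing to the limit in (2.3) shows that they are Maxwell eigenfields. Hence $\liminf\lambda_{j,h}\ge\lambda_j$. ∎

**Theorem 1.** Under Assumptions 1 and 2, suppose that the knot vectors agree on every interface. Then, for both formulations,
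$$\|C_h\mathrm H\|\simeq\|\mathrm d_h\mathrm H\|+h^{-1/2}\|[\mathrm H]\|_\Sigma, \tag{3.1}$$
and both are spectrally correct as $h\to0$.

*Proof.* Here $\Pi^\pm[\mathrm H]=[\mathrm H]$. Thus Lemma 1 and the discrete trace inequality give (3.1), which identifies $N_h$. Lemma 2 then holds with $\delta\lesssim h\|\mathrm H\|_h$.

Let $v\in\widetilde X^0_h$ be obtained by averaging the coincident B-spline coefficients of $u$. By the chain property and the $L^2$ stability of B-splines on the interfaces, the squares of the changes sum to at most a constant times $h^{-2}\|[u]\|^2_\Sigma$. Hence $\|\mathrm d_h(u-v)\|\lesssim h^{-1/2}\|[u]\|_\Sigma$, and Proposition 1 applies with $\kappa_h=h$. ∎

## 4 Non-matching meshes

From now on we consider the discontinuous formulation, under one further assumption.

**Assumption 3.** The degree is $p\ge3$, and all interior knots are simple. Each patch has either $n$ or $m$ uniform subdivisions in all three directions, where $m<n\le\gamma m$. Both values occur.

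Thus $h=1/n$. Since $\Omega$ is connected, at least one interface is non-matching. On such interfaces, $+$ denotes the side with $n$ subdivisions. Set
$$g=\gcd(n,m),\qquad r=n/g,\qquad r_-=m/g.$$
Let $q$ be the least positive integer with $qr_-\equiv\pm1\pmod r$, so that $q\le r/2$. Define
$$\theta=(q\,r^{2p})^{-1/2},\qquad\kappa=\frac{q\,r^{2p+1/2}}{n}=h\,r^{1/2}\theta^{-2}. \tag{4.1}$$

### 4.1 The angle between two spline spaces

We stretch the parametric coordinates by the factor $g$, so that the unit interval becomes $J=(0,g)$. Let $\nu=p-1\ge2$. Let $S^+$, $S^-$ and $S^c=S^+\cap S^-$ be the spaces of $C^{\nu-1}$ splines of degree $\nu$ on $J$ with knots in $\mathbb Z/r$, $\mathbb Z/r_-$ and $\mathbb Z$, respectively. Their orthogonal projections are $\pi^+$, $\pi^-$ and $\pi^c$.

Put $\sigma=7/4$. Extension and trace constants on $J$ and $J^2$ are uniform in $g\ge1$. We write $\langle x\rangle$ for the distance from $x$ to $\mathbb Z$.

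**Lemma 3.** (a) If $u^\pm\in S^\pm$ and $w=u^+-u^-$, then
$$\|w'\|\lesssim r\|w\|,\qquad\|u^\pm-\pi^cu^\pm\|_\sigma\lesssim\theta^{-1}\|w\|.$$

(b) There is a $g$-dimensional subspace of $S^+\ominus S^c$ on which $\operatorname{dist}(a,S^-)\lesssim\theta\|a\|$.

*Proof.* Let $L_0,\dots,L_\nu$ be the Lagrange polynomials for the nodes $0,\dots,\nu$. For $|t|\le1/2$, define
$$\psi_t(x)=(x-t)_+^\nu-\sum_{i=0}^\nu L_i(t)(x-i)_+^\nu.$$
This function is supported in $[-1/2,\nu]$, and its only possible non-integer knot is $t$. Since $\nu\ge2$ and $L_i(t)=\delta_{i0}+O(t)$, we have $\|\psi_t\|_1\lesssim|t|$ and $\|\psi_t\|_2\lesssim|t|^{1/2}$. By interpolation,
$$\|\psi_t\|\lesssim|t|,\qquad\|\psi_t\|_\sigma\lesssim|t|^{5/8}. \tag{4.2}$$

(a) Expand $w=\sum_ib_iB_i$ in B-splines on the union of the two meshes. The two end elements have length $1/r$, and any two consecutive elements have total length at least $1/r$. So all B-splines of degrees $1,\dots,\nu$ on this mesh have supports of length $\simeq1/r$. De Boor's stability estimate $\sum_i b_i^2|\operatorname{supp}B_i|\simeq\|w\|^2$ holds for arbitrary knots [17, Chapter 5]. It gives $\sum_i b_i^2\simeq r\|w\|^2$.

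By the differentiation formula for B-splines, each of the first $\nu-1$ derivatives increases the Euclidean norm of the coefficients by a factor $\lesssim r$. This proves $\|w'\|\lesssim r\|w\|$. It also bounds the Euclidean norm of the nodal values of the piecewise linear function $w^{(\nu-1)}$ by a constant times $r^{\nu-1/2}\|w\|$.

Let $x$ be a non-integer knot of $S^+$, and let $\nu!\,c_x$ be the jump of the $\nu$-th derivative of $u^+$ at $x$. This is also the jump of $w^{(\nu)}$, because $x$ is not a knot of $S^-$. The two elements next to $x$ have length at least $\langle r_-x\rangle/r$. Therefore
$$\sum_x\langle r_-x\rangle^2c_x^2\lesssim r^{2\nu+1}\|w\|^2. \tag{4.3}$$

Write $x=k_x+t_x$, with $k_x\in\mathbb Z$ and $-1/2<t_x\le1/2$. Put $\Psi=\sum_xc_x\psi_{t_x}(\cdot-k_x)$, so that $u^+-\Psi\in S^c$. Group the terms by the value of $k_x$. The supports of the groups have bounded overlap, so (4.2) and the Cauchy–Schwarz inequality give
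$$\|\Psi\|_\sigma^2\lesssim\sum_k\Big(\sum_{k_x=k}|c_x|\,|t_x|^{5/8}\Big)^2\le A\sum_x\langle r_-x\rangle^2c_x^2,\qquad A=\sum_{j=1}^{r-1}\frac{\langle j/r\rangle^{5/4}}{\langle jr_-/r\rangle^2}.$$

Every $j$ is congruent modulo $r$ to $\pm lq$ for some $1\le l\le r/2$, and then $\langle jr_-/r\rangle=l/r$. Splitting the sum at $l=r/q$, we get
$$A\le2r^2\sum_{l\ge1}l^{-2}\min(1,lq/r)^{5/4}\lesssim rq.$$
With (4.3), this gives $\|\Psi\|^2_\sigma\lesssim qr^{2\nu+2}\|w\|^2=\theta^{-2}\|w\|^2$. Now $u^+-\pi^cu^+=\Psi-\pi^c\Psi$, and $\|\pi^c\Psi\|_\sigma\lesssim\|\Psi\|$ on the unit mesh. This proves the bound for $u^+$.

For $u^-$ there is nothing to prove if $r_-=1$. Otherwise $qr_--q_-r=\pm1$ for some $1\le q_-\le q$. Estimate (4.3) holds at the non-integer knots of $S^-$ with weights $\langle rx\rangle^2$. The same computation then gives $A\lesssim r_-q_-\le rq$.

(b) Let $\mathcal T$ be the set of multiples $t=lq/r$ of $q/r$ that lie in $[1/4,1/2]$. Since $q/r\le1/2$, its cardinality satisfies $M\ge r/(8q)$. For $k=0,\dots,g-1$, put
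$$\Psi_k=M^{-1}\sum_{t\in\mathcal T}\psi_t(\cdot-k)\in S^+.$$

For $x=k+t$ we can write $r_-x=i+\tau$, with $i\in\mathbb Z$ and $|\tau|\le l/r\le1/(2q)$. The function $e_x(y)=r_-^{-\nu}\psi_\tau(r_-y-i)$ satisfies
$$\psi_t(\cdot-k)-e_x\in S^-,\qquad\|e_x\|\lesssim r^{-\nu-1/2}q^{-1}.$$
It is supported within distance $\lesssim1/r$ of $x$, and the points $x$ are at least $1/r$ apart. By bounded overlap,
$$\operatorname{dist}\Big(\sum_ka_k\Psi_k,\,S^-\Big)^2\lesssim M^{-1}r^{-2\nu-1}q^{-2}\sum_ka_k^2\lesssim\theta^2\sum_ka_k^2.$$

Fix $\zeta\in C_c^\infty(0,1)$ equal to $1$ on $[1/4,1/2]$. The functions $\zeta_k=\zeta^{(\nu+1)}(\cdot-k)$ have disjoint supports and are orthogonal to $S^c$. Integration by parts gives $\int\Psi_k\zeta_l=\pm\nu!\,\delta_{kl}$. Hence $\|(I-\pi^c)\sum_ka_k\Psi_k\|^2\gtrsim\sum_ka_k^2$, and the functions $(I-\pi^c)\Psi_k$ span the required subspace. ∎

**Remark 1.** Lemma 3 shows that the smallest non-zero principal angle between $S^+$ and $S^-$ is $\simeq\theta$.

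### 4.2 Interface estimates

On a stretched non-matching interface $J^2$, with variables $(y,z)$, let $W^\pm=S^\pm\otimes S^\pm$ and $W^c=S^c\otimes S^c=W^+\cap W^-$. On 0-forms, $\Pi^\pm$ are the orthogonal projections onto $W^\pm$. Let $\Pi^c$ be the orthogonal projection onto $W^c$. Then
$$\|u^\pm-\Pi^cu^\pm\|_\sigma\lesssim\theta^{-1}\|u^+-u^-\|\qquad\text{for }u^\pm\in W^\pm. \tag{4.4}$$

To see this, it suffices to bound the $H^\sigma$ norm in each variable separately. For the variable $y$, write $I-\Pi^c=(I-\pi^c_y)+\pi^c_y(I-\pi^c_z)$. Apply Lemma 3(a) in $y$ to the first term. For the second, use the inverse inequality on $S^c$ in $y$, and then Lemma 3(a) in $z$. The variable $z$ is symmetric.

**Lemma 4.** We have $\|[\mathrm H]\|_\Sigma\lesssim r\theta^{-1}h^{1/2}\|C_h\mathrm H\|$. In particular, $N_h=N\cap\widetilde Y^1_h$.

*Proof.* By Lemma 1, it is enough to prove on a non-matching interface that
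$$\|[\mathrm H]\|\lesssim r\theta^{-1}\big(\|\Pi^+[\mathrm H]\|+\|\Pi^-[\mathrm H]\|\big).$$
This inequality is invariant under stretching, so we work on $J^2$.

Let $w=u^+-u^-$ with $u^\pm\in W^\pm$. After subtracting $\Pi^cu^+$ from both functions, (4.4) gives $\|u^\pm\|\lesssim\theta^{-1}\|w\|$. Since $\|w\|^2=(\Pi^+w,u^+)-(\Pi^-w,u^-)$, it follows that
$$\|w\|\lesssim\theta^{-1}(\|\Pi^+w\|+\|\Pi^-w\|). \tag{4.5}$$
The same argument proves the univariate version of (4.5) on $S^++S^-$.

The coefficient of $\mathrm dy$ in $[\mathrm H]$ is $\partial_yw$ for some $w\in W^++W^-$. The corresponding coefficient of $\Pi^\pm[\mathrm H]$ is $j^\pm=\partial_y\Pi^\pm w$. Split $w=w_1+w_2$, with $w_2=\pi^c_yw$. Both parts lie in $W^++W^-$.

On the unit mesh, (2.4) gives $\|\Pi^\pm w_1\|=\|(I-\pi^c_y)\Pi^\pm w\|\lesssim\|j^\pm\|$. By Lemma 3(a) and (4.5),
$$\|\partial_yw_1\|\lesssim r\|w_1\|\lesssim r\theta^{-1}(\|j^+\|+\|j^-\|).$$
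Estimate (2.4) also gives $\|\pi^\pm_z\partial_yw_2\|=\|\partial_y\pi^c_y\Pi^\pm w\|\lesssim\|j^\pm\|$. The univariate version of (4.5), applied in $z$, yields $\|\partial_yw_2\|\lesssim\theta^{-1}(\|j^+\|+\|j^-\|)$. The coefficient of $\mathrm dz$ is treated symmetrically. ∎

**Lemma 5.** For every $u\in\widetilde Y^0_h$ there is $v\in\widetilde X^0_h$ such that, in the original coordinates,
$$\|\mathrm d_h(u-v)\|\lesssim g^{1/2}\theta^{-1}\|[u]\|_\Sigma.$$

*Proof.* After stretching, the claim becomes $\|\mathrm d_h(u-v)\|\lesssim\rho:=\theta^{-1}\|[u]\|_\Sigma$. We work in stretched coordinates and write $u_s=u|_{\Omega_s}$. For a cell $c$, let $V_c$ be the intersection of the restrictions to $c$ of the dual 0-form spaces of all patches containing $c$. It is a tensor power of $S^+$, $S^-$ or $S^c$. On a vertex, the $H^1$ norm means the absolute value.

**Local approximations.** On every interface, $\|[u]\|_\sigma\lesssim\rho$. On a matching interface this follows from the inverse inequality, since $r^2\le\theta^{-1}$. On a non-matching one it follows from (4.4) and $\|\Pi^c[u]\|_\sigma\lesssim\|[u]\|$. As $\sigma>3/2$, the $H^\sigma$ norm on a face controls the $H^1$ norms on its edges and vertices. The chain property therefore gives $\|u_s-u_{s'}\|_{H^1(c)}\lesssim\rho$ for any two patches containing a cell $c$.

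Choose $f_c\in V_c$ as follows.

- On a non-matching interface, $f_c=\Pi^cu^+$.
- On an edge of a non-matching interface, $f_c$ is the restriction of the function just chosen on one such interface.
- On any other cell, $f_c=u_s|_c$ for one patch containing $c$. This belongs to $V_c$ by the chain property.

In all cases,
$$\|u_s-f_c\|_{H^1(c')}\lesssim\rho\qquad\text{for cells }c'\subset c\subset\overline\Omega_s. \tag{4.6}$$

**Blending.** Let $\chi(x)=(1-x)_+^\nu\in S^c$. For $c'\subsetneq c$, let $\chi_{c,c'}$ be the product of $\chi$ over the coordinates of $c$ normal to $c'$, each measured from $c'$. Put $v_c=f_c$ on vertices. By induction on the dimension, define
$$v_c=f_c+\sum_{c'\subsetneq c}(-1)^{\dim c-\dim c'+1}\chi_{c,c'}\,(v_{c'}-f_c|_{c'}),$$
where functions on $c'$ are extended as constants in the normal directions.

The sum is the Boolean sum interpolant [18] of continuous data on $\partial c$, so $v_c|_{c'}=v_{c'}$. Also $v_c\in V_c$, because $V_{c'}\subset V_c|_{c'}$ and $\chi\in S^c$. Since $\|\chi\|_1\lesssim1$, induction and (4.6) give $\|v_c-f_c\|_{H^1(c)}\lesssim\rho$. The functions $v_c$ on the patches form the required $v$. ∎

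### 4.3 Spurious eigenvalues and the exact criterion

**Theorem 2.** Under Assumptions 1–3, the discontinuous formulation has the following properties.

1. If $g\ge7$, then $\lambda_{j,h}\lesssim\kappa^{-2}$ for all $j\le(g-6)^2$, with a constant independent of $j$.
2. If $n\to\infty$ and $g$ stays bounded, then $\lambda_{1,h}\to0$.
3. Along a sequence with $n\to\infty$, it is spectrally correct if and only if
$$\kappa=\frac{q\,r^{2p+1/2}}{n}\longrightarrow0.$$

*Proof.* **Trial functions.** In stretched coordinates, consider $T=I-\pi^+\pi^-$ on $S^+\ominus S^c$. It is symmetric, has spectrum in $(0,1]$, and satisfies $(Ta,a)=\operatorname{dist}(a,S^-)^2$.

Suppose that $T$ has at least $D\ge7$ eigenvalues not exceeding $\vartheta^2$, and let $\mathcal L$ be the span of their eigenvectors. By Lemma 3(a),
$$\|a'\|\lesssim\beta\|a\|\quad\text{for }a\in\mathcal L,\qquad\beta=\min(r,\vartheta/\theta).$$
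Let $\mathcal L_0$ consist of those $a\in\mathcal L$ for which $a$, $\pi^-a$ and $Ta$ vanish at both ends of $J$. Then $\dim\mathcal L_0\ge D-6$.

Fix a non-matching interface $\Gamma$. For $u^+\in\mathcal L_0\otimes\mathcal L_0$, set $u^-=\Pi^-u^+$ and
$$\phi=\Pi^+(u^+-u^-)=\big(I-(I-T)\otimes(I-T)\big)u^+\in\mathcal L\otimes\mathcal L.$$
The functions $u^\pm$ and $\phi$ vanish on $\partial\Gamma$. Moreover,
$$\|\phi\|\le2\vartheta^2\|u^+\|,\qquad\|\nabla\phi\|\lesssim\beta\vartheta^2\|u^+\|. \tag{4.7}$$

Let $u=\chi(x)u^\pm(y,z)$ on the two patches next to $\Gamma$, with $x$ measured from $\Gamma$, and let $u=0$ elsewhere. Put $\mathrm H=\mathrm d_hu$. Then $\mathrm d_h\mathrm H=0$, and the only jump of $\mathrm H$ is $\mathrm d[u]$ on $\Gamma$.

**Their discrete curl.** For $\eta\in Y_h^1$, the coefficient of the surface derivative $\mathrm d\eta^\pm$ belongs to $W^\pm$. Integrating by parts on $\Gamma$,
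$$\int_\Gamma\mathrm d[u]\wedge\eta^\pm=-\int_\Gamma(\Pi^\pm[u])\,\mathrm d\eta^\pm.$$
Now $\Pi^-[u]=0$ and $\Pi^+[u]=\phi$. A second integration by parts gives $b(\mathrm H,\eta)=-\frac12\int_\Gamma\mathrm d\phi\wedge\eta^+$. We return to the original coordinates. By (4.7) and the discrete trace inequality,
$$\|C_h\mathrm H\|\lesssim n^{1/2}g\,\beta\vartheta^2\|u^+\|_\Gamma. \tag{4.8}$$

**Their distance from the kernel.** Let $\mathrm G\in N_h$. By Lemma 4, $\mathrm G$ is closed and conforming. Applying $\Pi$ to a potential on each patch, we can write $\mathrm G=\mathrm d_hv$ with $v\in\widetilde Y^0_h$. The two traces of $v$ on $\Gamma$ differ by a constant, so $v^+\in W^c$.

Since $\Pi^cu^+=0$, estimate (2.4) on the mesh with $g$ subdivisions gives
$$\|u^+\|_\Gamma=\|(I-\Pi^c)(u^+-v^+)\|_\Gamma\lesssim g^{-1/2}\|\mathrm H-\mathrm G\|. \tag{4.9}$$
Thus $u^+\mapsto(I-Q_h)\mathrm H$ is injective. By (4.8), (4.9) and the min–max principle on $N_h^\perp$,
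$$\lambda_{j,h}\lesssim ng\,\beta^2\vartheta^4\qquad\text{for }j\le(D-6)^2. \tag{4.10}$$

**Statement 1.** By Lemma 3(b) we may take $D=g$ and $\vartheta\simeq\theta$. Then $\beta\lesssim1$ and $ng\theta^4=\kappa^{-2}$.

**Statement 2.** We may suppose that $g$ is fixed, and let the constants depend on it. For $f\in\operatorname{span}\{x^p,\dots,x^{p+6}\}$, put $a=(I-\pi^c)\pi^+f$. This span meets $S^c$ only in zero, and $\|f-\pi^\pm f\|\lesssim r^{-p}\|f\|$. For large $r$ we therefore have $\|a\|\gtrsim\|f\|$ and $\operatorname{dist}(a,S^-)\lesssim r^{-p}\|f\|$. So (4.10) applies with $D=7$, $\vartheta\simeq r^{-p}$ and $\beta\le r$. It gives $\lambda_{1,h}\lesssim n^{3-4p}\to0$.

**Statement 3, necessity.** Suppose that $\kappa$ is bounded away from zero along a subsequence. Passing to a further subsequence, either $g$ is bounded or $g\to\infty$. In the first case, $\lambda_{1,h}\to0<\lambda_1$. In the second, statement 1 bounds $\limsup\lambda_{j,h}$ independently of $j$, whereas $\lambda_j\to\infty$. Spectral correctness fails in both cases.

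**Statement 3, sufficiency.** Suppose that $\kappa\to0$. Since $1/g\le\kappa$, the meshes with $g$ subdivisions satisfy hypothesis 1 of Proposition 1. Lemma 4 gives hypothesis 2. It also shows that $\delta\lesssim hr\theta^{-1}\|\mathrm H\|_h$ in Lemma 2. Take $\mathrm Z$ and $u$ from Lemma 2, and $v$ from Lemma 5. Then
$$\|\mathrm H-\mathrm Z-\mathrm dv\|\lesssim\big(1+g^{1/2}\theta^{-1}h^{1/2}\big)\delta\lesssim r^{-1/2}\theta^{-1}\cdot hr\theta^{-1}\|\mathrm H\|_h=\kappa\|\mathrm H\|_h.$$
This is hypothesis 3. ∎

### 4.4 The effect of a penalty

The usual remedy for spurious modes is to penalize the jumps. On non-matching meshes it weakens the condition but does not remove it.

**Theorem 3.** Under Assumptions 1–3, add $\alpha h^{-1}([\mathrm H],[\xi])_\Sigma$ to the left side of (2.3), with $\alpha>0$ fixed. Along a sequence with $n\to\infty$, the resulting eigenproblem is spectrally correct if and only if
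$$\kappa_*:=\frac{q^{1/2}r^{p-1/2}}{n}\longrightarrow0.$$

*Proof.* By Lemma 4 the kernel is unchanged. Include $h^{-1/2}\|[\mathrm H]\|_\Sigma$ in the norm $\|\mathrm H\|_h$. The penalty vanishes when either argument is conforming, so the proof of Proposition 1 still applies.

Now $\delta\lesssim h\|\mathrm H\|_h$ in Lemma 2. Lemma 5 then gives hypothesis 3 with $\kappa_h=g^{1/2}\theta^{-1}h^{3/2}=\kappa_*$. Since $1/g\le\kappa_*$, the condition is sufficient.

For the trial functions of Theorem 2, we have $\|[u]\|^2_\Gamma=(\phi,u^+)_\Gamma\le2\vartheta^2\|u^+\|^2_\Gamma$. Lemma 3(a) gives $\|[\mathrm H]\|_\Gamma\lesssim n\|[u]\|_\Gamma$. By (4.9), the penalty therefore adds at most a constant times $n^2r\vartheta^2$ to the right side of (4.10).

For $\vartheta\simeq\theta$, this term is $\simeq\kappa_*^{-2}\ge\kappa^{-2}$. For bounded $g$ and $\vartheta\simeq r^{-p}$, it is $\lesssim n^{3-2p}\to0$. Necessity follows as in Theorem 2. ∎

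## 5 Examples

The following examples apply Theorem 2 on any domain that satisfies Assumption 1 and has at least two patches, with $p\ge3$.

### 5.1 Example 1: a fixed ratio

Start from any two distinct subdivision numbers and refine both meshes by repeated bisection. Then $r$ and $q$ stay fixed and $\kappa\to0$. The scheme is spectrally correct, whether or not the meshes are nested.

### 5.2 Example 2: one element fewer

Let $m=n-1$. Then $g=1$, so the smallest positive eigenvalue tends to zero. Theorem 3 shows that a fixed penalty does not restore spectral correctness.

### 5.3 Example 3: equal common divisors, opposite behavior

Let $r\to\infty$ through odd integers, and take $g=r^{2p}$ and $n=gr$.

| $m$ | $\gcd(n,m)$ | $q$ | $\kappa$ | Spectrum |
|---|---|---|---|---|
| $g(r-1)$ | $g$ | $1$ | $r^{-1/2}$ | $\lambda_{j,h}\to\lambda_j$ for every $j$ |
| $g(r-2)$ | $g$ | $(r-1)/2$ | $(r-1)/(2r^{1/2})$ | $\lambda_{j,h}\to0$ for every $j$ |

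In both rows $m/n\to1$, and the two meshes share the same set of common knots. The difference lies in where their other knots come closest. In the first row this happens next to the common knots, and in the second about halfway between them.

## 6 Conclusions

On matching quasi-uniform meshes, both multi-patch formulations of [1] reproduce the positive Maxwell spectrum. In the discontinuous one, the central flux controls the magnetic jumps as strongly as a penalty would. For two comparable uniform meshes with maximal smoothness and $p\ge3$, spectral correctness holds exactly when $q\,r^{2p+1/2}=o(n)$. A penalty relaxes this to $q^{1/2}r^{p-1/2}=o(n)$.

We have not treated non-matching meshes with $p=2$ or with three or more subdivision numbers. We have also not tracked the dependence of the constants on the degree.
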